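\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{The cost of avoiding Schur complements in $3\times3$ block saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider methods for $3\times3$ block saddle point problems in which every matrix to be inverted acts on one block of unknowns and is a polynomial of degree at most $d$ in the blocks $A$, $B$, $C$ and their transposes. Let $\kappa_A$, $\kappa_B$, $\kappa_C$ bound the condition numbers of $A$, $BB^T$, $CC^T$, and let $\kappa$ and $\kappa_*$ be the largest and the smallest of the three. We assume that the inner condition numbers and the scalars of the method are bounded by a fixed, sufficiently large power of $\kappa$. For every $\eta>0$ and large $\kappa$, the worst-case number of steps is then $\sqrt{\kappa_A}/d$, up to a factor $\kappa^{\eta}$, whenever $2\le d\le\kappa^{-\eta}\sqrt{\kappa_*}$. This holds even if the inner matrices are tuned to the data and changed at every step. Once $d$ exceeds a multiple of $\sqrt{\kappa_*}\log\kappa$, one inner solve is enough. We deduce lower bounds for preconditioned GMRES and, when the operations are inexact, for methods that use matrix functions or nested inverses of moderate condition number.
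\end{abstract}

\section{Introduction}\label{sec1}
We are concerned with the linear system
\begin{equation}\label{sys}
\mathcal{B}u\equiv
\begin{pmatrix}A&B^T&0\\ B&0&C^T\\ 0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}
=\begin{pmatrix}f\\g\\h\end{pmatrix}\equiv b,
\end{equation}
in which $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD), and the rows of $B\in\mathbb{R}^{m\times n}$ and those of $C\in\mathbb{R}^{l\times m}$ are linearly independent. Such systems come from Maxwell equations with discontinuous coefficients \cite{CDZ}, constrained least squares problems and dual-dual finite element formulations; see the survey \cite{BG2}.

With $S=BA^{-1}B^T$, the preconditioner
\[
\mathcal{P}_{BD}=\diag(A,\;S,\;CS^{-1}C^T)
\]
gives a convergence rate that does not depend on the data \cite{HM,SZ}. Triangular and factorized variants were studied in \cite{XL,PP}, and the effect of approximating the Schur complements in \cite{BG1}. All of them require solves with matrices that contain an inverse, or good approximations of such matrices.

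For the $2\times2$ system obtained by deleting $C$, this can be avoided. One solve with $A+\epsilon^{-1}B^TB$ yields the solution up to $O(\epsilon)$, which is the basis of penalty and augmentation techniques \cite{GG}. Several preconditioners for \eqref{sys} have been designed in the same spirit. Abdolmaleki, Karimi and Salkuyeh \cite{AKS} proposed
\begin{equation}\label{M}
\mathcal{M}=\diag(A,\;\alpha I+\beta BB^T,\;\alpha I+\beta CC^T),
\end{equation}
and named the absence of $S$ as its main advantage. Alternating splitting preconditioners \cite{AS} and approximations of BFBt type \cite{Greif} likewise replace Schur complements by sums of products of the blocks.

These works analyze one preconditioner at a time. Here we ask how fast the best method of this kind can be, and how much is gained by allowing longer products in the inner matrices. Let $\mathcal{C}(\kappa_A,\kappa_B,\kappa_C)$ be the class of systems \eqref{sys}, of any dimensions, with
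\[
\kappa_A^{-1}I\preceq A\preceq I,\qquad
\kappa_B^{-1}I\preceq BB^T\preceq I,\qquad
\kappa_C^{-1}I\preceq CC^T\preceq I,
\]
where $\kappa_A,\kappa_B,\kappa_C\ge2$, and put
\[
\kappa=\max\{\kappa_A,\kappa_B,\kappa_C\},\qquad \kappa_*=\min\{\kappa_A,\kappa_B,\kappa_C\}.
\]
We allow products and solves with arbitrary polynomials of degree at most $d\ge2$ in the blocks, each solve acting on one block of unknowns. We require that inner condition numbers and scalars be at most $\kappa^\omega$, where $\omega$ is any sufficiently large constant. This is the range that can be handled with $O(\log\kappa)$ digits. For fixed $\eta>0$ and large $\kappa$, we show that the worst-case number $N$ of steps satisfies
\begin{equation}\label{law}
\begin{aligned}
\kappa^{-\eta}\,\frac{\sqrt{\kappa_A}}{d}\le N&\le c\,\frac{\sqrt{\kappa_A}}{d}\log\kappa
&&\text{if } d\le\kappa^{-\eta}\sqrt{\kappa_*},\\
N&\le3&&\text{if } d\ge c\sqrt{\kappa_*}\log\kappa,
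\end{aligned}
\end{equation}
with an absolute constant $c$. Thus, below the threshold, the product $Nd$ is about the number of steps that the unpreconditioned conjugate gradient method needs for $A$, although exact solves with $A$ are allowed. If $\kappa_*$ is much smaller than $\kappa_A$, the count drops abruptly at the threshold, from about $\sqrt{\kappa_A/\kappa_*}$ to a constant.

The algebraic precedent for the lower bound is Reutenauer's theorem \cite{Reu} that exact formulas for the inverse of a generic block matrix need nested inverses. It does not address approximate solutions, definite blocks or parameters that depend on the data. Our proof uses linearization of noncommutative polynomials (see \cite{HW}), the idea of operator scaling \cite{Gur}, a theorem of Derksen and Makam \cite{DM}, and exponential weights in the manner of Combes and Thomas \cite{CT}. Placing the hard problem on a long chain is the classical device for matrix-vector lower bounds \cite{Nes}. The difficulty here is to build a chain that no inner \emph{solve} can cross.

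The paper is organized as follows. Section \ref{sec2} defines the methods, proves the upper bounds and states the lower bound, which is proved in Section \ref{sec3}. Section \ref{sec4} gives consequences and examples, and Section \ref{sec5} contains concluding remarks.

We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, and for a scalar polynomial $\pi$, $\|\pi\|$ is the Euclidean norm of its coefficients. We write $X^*$ for the conjugate transpose, $\cond(X)=\|X\|\|X^{-1}\|$, and $T_j$ for the Chebyshev polynomials. The relative error of a vector $v$ is $\|v-u\|/\|u\|$, and $(x;y;z)$ is a stacked column vector.

\section{Schur complement free methods}\label{sec2}
We regard $A,B,B^T,C,C^T$ as maps between the spaces of $x$, $y$ and $z$. These spaces are kept distinct even if their dimensions agree. A \emph{word} is a composable product of these maps; the identity of each space is a word of length zero. A \emph{block polynomial} of degree at most $d$ is a real linear combination of words of length at most $d$ with a common domain and a common target. It is \emph{square} if domain and target are the same space. Examples are $\alpha I+\beta BB^T$ and $A+\gamma B^TC^TCB$.

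\begin{defn}\label{def}
Fix an integer $d\ge1$ and a number $\omega\ge1$. An \emph{elementary operator} is a matrix $\mathcal{T}$ with $\|\mathcal{T}\|\le1$ that is either
\begin{itemize}
\item a block polynomial of degree at most $d$, or
\item the inverse of a square block polynomial $p$ of degree at most $d$ with $\cond(p)\le\kappa^\omega$.
\end{itemize}
It is extended by zero to $\mathbb{R}^{n+m+l}$. The sets of vectors \emph{reachable in $N$ steps} are defined by $\mathcal{R}_0=\{b\}$ and
\[
\mathcal{R}_{N+1}=\Big\{\sum_i c_i\mathcal{T}_iv_i:\ v_i\in\mathcal{R}_0\cup\dots\cup\mathcal{R}_N,\ \mathcal{T}_i\text{ elementary},\ \sum_i|c_i|\le\kappa^\omega\Big\},
\]
where the sums are finite and the $c_i$ are real.
\end{defn}

A step may contain any number of independent solves. Nothing is assumed about how the polynomials and the scalars are found, so they may depend on $A,B,C,b$ and on the step in any way.

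\begin{thm}\label{upper}
There are absolute constants $c_0$ and $\omega_0$ with the following property. Let $\omega\ge\omega_0$ and $d\ge2$. For every system in $\mathcal{C}(\kappa_A,\kappa_B,\kappa_C)$ and every $b\neq0$, a vector with relative error at most $1/\kappa$ is reachable
\begin{itemize}
\item[(i)] in at most $c_0(1+\sqrt{\kappa_A}/d)\log\kappa$ steps;
\item[(ii)] in three steps, containing a single solve, if $d\ge c_0\sqrt{\kappa_*}\log\kappa$.
\end{itemize}
\end{thm}

\begin{proof}
In this proof all implied constants are absolute. We have $\kappa^{-1}I\preceq S\preceq\kappa I$ and $CS^{-1}C^T\succeq\kappa^{-2}I$, so block elimination gives $\|\mathcal{B}^{-1}\|\le\kappa^{O(1)}$. Also $\|b\|\le3\|u\|$. Take $\epsilon=\kappa^{-c}$, with an absolute constant $c$ so large that adding $\epsilon\diag(0,-I,I)$ to $\mathcal{B}$ changes $u$ by at most $\|u\|/(2\kappa)$ and at most doubles the norm of the inverse. Eliminating $z=(h-Cy)/\epsilon$ from the perturbed system leaves
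\begin{equation}\label{two}
Ax+B^Ty=f,\qquad Bx-Dy=g',
\end{equation}
where $D=\epsilon I+\epsilon^{-1}C^TC$ and $g'=g-\epsilon^{-1}C^Th$. The inverse of the matrix of \eqref{two} is a submatrix of the perturbed inverse, so its norm is $\kappa^{O(1)}$. We reduce \eqref{two} to one block of unknowns in three ways.

\smallskip\noindent\textbf{Case A.} We have $x=A^{-1}(f-B^Ty)$ and
\begin{equation}\label{KA}
K_Ay=BA^{-1}f-g',\qquad K_A=BA^{-1}B^T+D.
\end{equation}

\noindent\textbf{Case B.} Put $\widetilde B=(BB^T)^{-1}B$, and let $\Pi=I-B^T\widetilde B$ be the projector onto $\ker B$. Then \eqref{two} is equivalent to $y=\widetilde B(f-Ax)$ and
\[
K_Bx=\Pi f+B^T(g'+D\widetilde Bf),\qquad K_B=\Pi A+B^T(B+D\widetilde BA),
\]
as one sees by splitting the last equation along $\ker B$ and its orthogonal complement. The vector $K_B^{-1}v$ is the $x$-part of the solution of \eqref{two} for $f=\Pi v$ and $g'=\widetilde Bv$.

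\smallskip\noindent\textbf{Case C.} We have $y=D^{-1}(Bx-g')$ and
\[
K_Cx=f+B^TD^{-1}g',\qquad K_C=A+B^TD^{-1}B,
\]
where $D^{-1}=\epsilon^{-1}\big(I-C^T(\epsilon^2I+CC^T)^{-1}C\big)$.

\smallskip
The matrices $K_A,K_B,K_C$ and their inverses have norm $\kappa^{O(1)}$. Apart from the solve with this matrix, each case involves only one inverse, namely that of $A$, $BB^T$ or $\epsilon^2I+CC^T$. These are SPD with condition numbers at most $\kappa_A$, $\kappa_B$ and $\kappa_C$. Choose the case that corresponds to $\kappa_*$. By Chebyshev approximation, the inverse in question is within any fixed negative power of $\kappa$ of a polynomial of degree $O(\sqrt{\kappa_*}\log\kappa)$. After this substitution the solution is obtained by applying block polynomials, solving once, and applying block polynomials again. All norms and condition numbers are $\kappa^{O(1)}$. This proves (ii).

For (i), put $t_0=T_{d-1}\big(\frac{\kappa_A+1}{\kappa_A-1}\big)\ge1+2(d-1)^2/\kappa_A$, and define $\phi$, of degree $d-2$, by
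\[
1-\lambda\phi(\lambda)=t_0^{-1}\,T_{d-1}\Big(\frac{\kappa_A+1-2\kappa_A\lambda}{\kappa_A-1}\Big).
\]
Then $|1-\lambda\phi(\lambda)|\le1/t_0$ on $[1/\kappa_A,1]$. Hence the block polynomial
\begin{equation}\label{P}
P_d=\epsilon I+B\phi(A)B^T+\epsilon^{-1}C^TC
\end{equation}
has degree at most $d$ and satisfies $(1-1/t_0)K_A\preceq P_d\preceq(1+1/t_0)K_A$. The ratio of the two constants is at most $1+\kappa_A/(d-1)^2$. The Chebyshev iteration for \eqref{KA}, preconditioned by $P_d$, therefore reduces the error by any fixed power of $\kappa$ in $O((1+\sqrt{\kappa_A}/d)\log\kappa)$ iterations. Each iteration takes a bounded number of steps, with scalars of size $\kappa^{O(1)}$.
\end{proof}

The method in part (i) can be summarized as follows.

\begin{alg}\label{alg} Approximate solution of \eqref{sys} with inner matrices of degree $d$.
\begin{enumerate}
\item Compute $BA^{-1}f-g+\epsilon^{-1}C^Th$.
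\item Solve \eqref{KA} for $y$ by the Chebyshev iteration with preconditioner \eqref{P}.
\item Solve $Ax=f-B^Ty$ and set $z=(h-Cy)/\epsilon$.
\end{enumerate}
\end{alg}

For $d=2$, the matrix $P_d$ is the middle block of \eqref{M} plus a multiple of $C^TC$. Our main result says that, up to a factor $\kappa^\eta$, nothing improves on Algorithm \ref{alg} until $d$ is close to the threshold in part (ii).

\begin{thm}\label{lower}
For every $0<\eta<1/2$ and $\omega\ge1$ there is a number $\kappa_0$ with the following property. Suppose that
\begin{equation}\label{hyp}
\kappa\ge\kappa_0\qquad\text{and}\qquad 1\le d\le\kappa^{-\eta}\sqrt{\kappa_*}.
\end{equation}
Then there are a system in $\mathcal{C}(\kappa_A,\kappa_B,\kappa_C)$ and a vector $b\ne0$ such that every $v\in\mathcal{R}_N$ with
\[
N\le N_*:=\kappa^{-\eta}\sqrt{\kappa_A}/d
\]
has relative error greater than $1/2$.
\end{thm}

\section{The lower bound}\label{sec3}
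We work with complex matrices and conjugate transposes. The map
\[
X\mapsto\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{pmatrix}
\]
preserves real linear combinations, products, adjoints, inverses and norms, so a complex example gives a real one.

The hard system is a chain built from finitely many kinds of sites. Lemma \ref{key} supplies, for each polynomial of bounded degree, a kind of site at which its inverse is under control. A long stretch of such sites blocks that solve. Rescaled copies of the chain then reduce degree $d$ to bounded degree.

\subsection{Inverses of polynomials in two matrices}
We need the following result. It combines \cite[Theorem 1.8]{DM} with the description of the null cone in \cite{BD}.

\begin{thm}[\cite{BD,DM}]\label{cited}
Let $\mathcal{X}$ be a linear space of complex $r\times r$ matrices, $r\ge2$. If every matrix in $\mathcal{X}\otimes\mathbb{C}^{r\times r}$ is singular, then there is a subspace $\mathcal{S}\subset\mathbb{C}^r$ with $\dim\mathcal{X}\mathcal{S}<\dim\mathcal{S}$. Here $\mathcal{X}\mathcal{S}$ is the span of the vectors $Xv$ with $X\in\mathcal{X}$ and $v\in\mathcal{S}$.
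\end{thm}

Fix positive integers $a_1,a_2,\nu$ and put $r=a_1\nu+a_2$. Let $G$, $U$, $V$ be variable matrices of sizes $\nu r\times\nu r$, $\nu r\times r$ and $r\times\nu r$. A \emph{pencil} is a matrix
\begin{equation}\label{pencil}
L=\begin{pmatrix}L_1\otimes I+L_2\otimes G&L_3\otimes U\\ L_4\otimes V&L_5\otimes I\end{pmatrix}
\end{equation}
with constant $L_1,\dots,L_5$, where $L_1,L_2$ have order $a_1$ and $L_5$ has order $a_2$. Let $|L|$ be the Frobenius norm of $(L_1,\dots,L_5)$. Let $F(L)$ be the norm of $\det L$ as a polynomial in the entries of $G,U,V$. We call $PLQ$ \emph{equivalent} to $L$ if
\[
P=\diag(P_1\otimes I,\,P_2\otimes I)\qquad\text{and}\qquad Q=\diag(Q_1\otimes I,\,Q_2\otimes I)
\]
are constant and invertible. Then $F(PLQ)=|\det P\det Q|\,F(L)$.

\begin{lem}\label{scale}
There is a constant $c>0$, depending only on $a_1,a_2,\nu$, such that every pencil with $F(L)>0$ is equivalent to a pencil $L'$ with $|L'|\le1$ and $F(L')\ge c$.
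\end{lem}

\begin{proof}
We first claim that if $F(L)=0$, then there are $P,Q$ as above with
\begin{equation}\label{null}
|PLQ|<1,\qquad |\det P\det Q|\ge2.
\end{equation}
Let $\mathcal{X}$ be the space of the $r\times r$ matrices
\[
\begin{pmatrix}\xi L_1\otimes I_\nu+L_2\otimes G'&L_3\otimes U'\\ L_4\otimes V'&\xi L_5\end{pmatrix},
\]
where $\xi\in\mathbb{C}$, $G'\in\mathbb{C}^{\nu\times\nu}$, $U'\in\mathbb{C}^{\nu\times1}$ and $V'\in\mathbb{C}^{1\times\nu}$. In an element of $\mathcal{X}\otimes\mathbb{C}^{r\times r}$, the scalar $\xi$ becomes a matrix $\Xi$. If $\Xi$ is invertible, multiplication by $I\otimes\Xi^{-1}$ turns the element into a value of $L$, so it is singular. By continuity all elements are singular.

By Theorem \ref{cited}, the function $\dim\mathcal{S}-\dim\mathcal{X}\mathcal{S}$ has a positive maximum. This function is supermodular, so the sum of two maximizers is a maximizer. Let $\mathcal{S}$ be the largest one. Conjugation by an invertible matrix $\diag(I_{a_1}\otimes\Gamma,\gamma I_{a_2})$ preserves $\mathcal{X}$. Hence all such matrices leave $\mathcal{S}$ and $\mathcal{X}\mathcal{S}$ invariant. This set of matrices is closed under adjoints, so the orthogonal projectors $\Pi$ and $\Pi'$ onto $\mathcal{S}$ and $\mathcal{X}\mathcal{S}$ commute with it. They therefore have the form $\diag(\,\cdot\otimes I_\nu,\,\cdot\,)$. Take
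\[
Q=(I+(\theta-1)\Pi)\otimes I_r,\qquad P=(I+(\theta^{-1}-1)\Pi')\otimes I_r.
\]
As $\theta\to\infty$, $|PLQ|$ stays bounded and $\det P\det Q\to\infty$. Multiplying $P$ by a small constant and then taking $\theta$ large gives \eqref{null}.

Now, for each $L$ with $F(L)>0$, choose an equivalent $L'$ with $|L'|\le1$ whose value $F(L')$ exceeds half of the supremum over all such pencils. If the lemma fails, some sequence of the chosen pencils converges to a pencil on which $F$ vanishes. Let $P,Q$ satisfy \eqref{null} for the limit. For late members $L'$ of the sequence we get $|PL'Q|\le1$ and $F(PL'Q)\ge2F(L')$. This contradicts the choice of $L'$.
\end{proof}

\begin{lem}\label{key}
For every $k\ge1$ there are a constant $c_1$ and finitely many triples $(G_j,U_j,Y_j)$, $1\le j\le J$, of matrices of common sizes, with the following properties.
\begin{itemize}
\item[(a)] $G_j$ is Hermitian positive definite, $U_j$ has full column rank, and the singular values of both lie in $[1/2,2/3]$.
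\item[(b)] $Y_j^*G_j^{-1}U_j=I$, and $Y_j^*G_j^{\,i}U_j=0$ for $0\le i\le k$.
\item[(c)] Let $q_1,q_2$ be polynomials of degree at most $k$ in two noncommuting variables, with $q_1(t,0)=q_2(t,0)=\pi(t)\not\equiv0$. Then for some $j$ both matrices $q_i(G_j,U_jU_j^*)$ are invertible, and
\[
\|q_i(G_j,U_jU_j^*)^{-1}\|\le c_1/\|\pi\|,\qquad i=1,2.
\]
\end{itemize}
\end{lem}

The point of (c) is that the terms containing the second variable may have arbitrarily large coefficients.

\begin{proof}
Put $\nu=k+2$.

\smallskip\noindent\emph{Linearization.} Write the words of length at most $k$ in $G$ and $UV$ in terms of the letters $G,U,V$. List all their right factors by increasing length as $Z_1=I,Z_2,\dots,Z_M$. For $j\ge2$ we have $Z_j=X_jZ_{i(j)}$ with $X_j\in\{G,U,V\}$ and $i(j)<j$. Call $j$ \emph{small} if $X_j=V$. Call the other indices, including $1$, \emph{large}. Let $a_1$ and $a_2$ be the numbers of large and small indices. This fixes $r$.

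Let $q=q(G,UV)=\sum_{j\text{ large}}\alpha_jZ_j$ be a polynomial of degree at most $k$ with $q(t,0)=\pi(t)\not\equiv0$. Let $L$ be the block matrix of the map
\[
(\xi_1;\dots;\xi_M)\mapsto\Big(\xi_2-X_2\xi_{i(2)};\ \dots;\ \xi_M-X_M\xi_{i(M)};\ \sum_{j\text{ large}}\alpha_j\xi_j\Big).
\]
It is block lower Hessenberg with identity blocks on the superdiagonal, and it has the form \eqref{pencil} after its block rows and columns are sorted by size. Elimination of $\xi_2,\dots,\xi_M$ shows that
\[
\det L=\pm\det q,\qquad (L^{-1})_{1M}=q^{-1},\qquad \det(L_1+tL_2)=\pm\pi(t).
\]
Setting $U=0$ shows that $F(L)>0$.

Let $L'=PLQ$ be given by Lemma \ref{scale}. Unitary factors change neither $|L'|$ nor $F(L')$. By the QL factorization of $P_1,P_2$ and the LQ factorization of $Q_1,Q_2$, we may thus assume that $P$ and $Q$ are block lower triangular in the original ordering. We identify their diagonal blocks $P_{ii}$, $Q_{ii}$ with scalars. Then $L'$ is block lower Hessenberg, with superdiagonal blocks $\lambda_jI$, where $\lambda_j=P_{j-1,j-1}Q_{jj}$. Put
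\[
\gamma=P_{MM}Q_{11},\qquad \Lambda=\prod_{j\ge2,\ j\text{ large}}\lambda_j .
\]
Triangularity gives
\begin{equation}\label{corner}
(L'^{-1})_{1M}=\gamma^{-1}q^{-1},\qquad \det(L_1'+tL_2')=\pm\gamma\Lambda\,\pi(t).
\end{equation}

\noindent\emph{A bound for the inverse.} Let $\|G\|,\|U\|,\|V\|\le1$. Below, implied constants depend only on $k$. Since $|L'|\le1$, the second identity in \eqref{corner} gives $|\gamma\Lambda|\,\|\pi\|=O(1)$.

Consider now a general Hessenberg pencil with superdiagonal blocks $\lambda_jI$. The $(1,M)$ block of its adjugate is a polynomial in its coefficients and in the entries of $G,U,V$. Suppose that $\lambda_j=0$ for a large index $j\ge2$. The first $j-1$ block rows have the sizes of $\xi_2,\dots,\xi_j$, and the first $j-1$ block columns have the sizes of $\xi_1,\dots,\xi_{j-1}$. The totals agree, because $1$ and $j$ are both large. So the matrix is block lower triangular with two square diagonal blocks. The same is true of its adjugate, whose $(1,M)$ block therefore vanishes.

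It follows that this block is divisible by $\Lambda$ as a polynomial. For $L'$ its norm is thus $O(|\Lambda|)$. By \eqref{corner},
\begin{equation}\label{invbound}
\|q^{-1}\|=O\Big(\frac{|\gamma\Lambda|}{|\det L'|}\Big)=O\Big(\frac{1}{\|\pi\|\,|\det L'|}\Big)
\end{equation}
at every point where $\det L'\neq0$.

\smallskip\noindent\emph{Choice of the points.} Take distinct $t_1,\dots,t_\nu\in(1/2,2/3)$, and consider
\[
G=\diag(t_1,\dots,t_\nu)\otimes I_r,\qquad U=\tfrac{3}{5\sqrt\nu}(1;\dots;1)\otimes I_r .
\]
At this point the square matrix $[G^{-1}U,\,U,\,GU,\dots,G^kU]$ is invertible, by the Vandermonde determinant. Its invertibility and property (a) persist on a small cube around the point, in the real coordinates of a Hermitian $G$ and a complex $U$. Let $Y^*$ be the first block row of the inverse. Then (b) holds on the cube.

Put $V=U^*$. The real coordinates are related to the entries of $G,U,V$ by an invertible complex linear substitution, so a nonzero polynomial in these entries remains nonzero. Choose a finite grid in the cube on which no nonzero polynomial of degree at most $2r^2$ vanishes identically. Its points give the triples $(G_j,U_j,Y_j)$.

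Pencils have order $r^2$. The products $\det L'\det L''$ with $|L'|,|L''|\le1$ and $F(L'),F(L'')\ge c$ form a compact set of nonzero polynomials of degree at most $2r^2$. Their maximum modulus on the grid is therefore bounded below by a positive constant. Each factor is $O(1)$ on the grid, so at some grid point both factors are bounded below. Applying \eqref{invbound} to $q_1$ and $q_2$ at that point proves (c).
\end{proof}

\subsection{The hard system}
Fix $\eta$ and $\omega$, and apply Lemma \ref{key} with $k=\lceil2(\omega+2)/\eta\rceil$. From now on, implied constants depend only on $\eta$ and $\omega$, and $\kappa$ is large in terms of these. Put
\[
\rho=\frac{\kappa^{-\eta/2}}{d},\qquad \tau=\frac1{\rho\sqrt{\kappa_A}},\qquad \ell=\lceil1/\tau\rceil,\qquad w=k\lceil(\omega+1)\log_2\kappa\rceil .
\]
By \eqref{hyp} we have $N_*\ge1$, and hence
\begin{equation}\label{tau}
\tau\le N_*\tau=\kappa^{-\eta/2}.
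\end{equation}

The chain has \emph{sites} $0,1,\dots,2\ell-1$. They are grouped into \emph{cells} of $3wJ$ consecutive sites, numbered $0,1,\dots$; the last cell may be incomplete. A cell consists of $J$ \emph{stretches} of $3w$ sites, and all sites of the $j$th stretch carry the $j$th triple of Lemma \ref{key}. We write $(G_{[i]},U_{[i]},Y_{[i]})$ for the triple at site $i$. Every site has unknowns $x_i,y_i\in\mathbb{C}^{\nu r}$, and every even site also has an unknown $z_i\in\mathbb{C}^r$. Bandwidths always refer to the site index.

Let $G=\diag(G_{[i]})$. Define $E$, $R$ and $C_0$ by
\[
E_{i,i\pm1}=\pm Y_{[i]}Y_{[i\pm1]}^*,\qquad (Rx)_i=U_{[i]}^*x_i\qquad(i\text{ odd}),
\]
\[
(C_0y)_i=U_{[i]}^*y_i\qquad(i\text{ even}).
\]
All other blocks of $E$ are zero, and the index $2\ell$ is omitted. Set
\[
A_0=\tau^2I+R^*R,\qquad B_0=G+\delta E.
\]
Here $\delta\in(0,1)$ is a small constant, depending only on $k$, that will be fixed in the proof of Lemma \ref{local}. We require $\delta\|E\|\le1/4$, so that the singular values of $B_0$ and $C_0$ lie in $[1/4,1]$.

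The hard system is the direct sum of the systems with blocks
\[
(s^2A_0,\;sB_0,\;sC_0),
\]
where $s$ runs through $\rho$ and the positive zeros of $T_{2d+2}$. These zeros are at least $1/(2d+2)>\rho$. We have $\|A_0\|\le1$, $\rho^2\tau^2=1/\kappa_A$, and $\rho^2/16\ge1/\kappa_*$ by \eqref{hyp}. So the system belongs to $\mathcal{C}(\kappa_A,\kappa_B,\kappa_C)$.

On the summand $s=\rho$ we take $b=(0;0;\rho^2e)$, where $e$ is a unit vector supported at site $0$. On the other summands $b=0$. The solution and all reachable vectors then lie in the summand $s=\rho$. We first show that the solution is spread along the chain.

\begin{lem}\label{spread}
We have $\|u\|\ge8$, and the part of $u$ in the cells numbered at most $2N_*$ has norm at most $\|u\|/4$.
\end{lem}

\begin{proof}
Block elimination gives
\[
x=-B_0^{-1}C_0^*z,\qquad y=-\rho B_0^{-*}A_0x,\qquad Hz=e,
\]
where $H=C_0B_0^{-*}A_0B_0^{-1}C_0^*$. Since $EG^{-1}E=0$, we have $B_0^{-1}=G^{-1}-\delta G^{-1}EG^{-1}$. Lemma \ref{key}(b) now shows that $RB_0^{-1}C_0^*=\delta\nabla$, where $(\nabla\zeta)_i=\zeta_{i-1}-\zeta_{i+1}$ for odd $i$ and $\zeta_{2\ell}=0$. Hence
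\[
\delta^2\|\nabla\zeta\|^2\le\zeta^*H\zeta\le\|\nabla\zeta\|^2+16\tau^2\|\zeta\|^2\qquad\text{for all }\zeta .
\]
The vector with $\zeta_{2i}=(1-i/\ell)e_0$, where $e_0$ is the block of $e$ at site $0$, satisfies $e^*\zeta=1$ and $\zeta^*H\zeta\le33\tau$. With $\mu=\max_i\|z_i\|$, the Cauchy--Schwarz inequality gives
\[
\mu\ge e^*z=e^*H^{-1}e\ge1/(33\tau).
\]
In particular $\|u\|\ge8$. Moreover $\delta^2\|\nabla z\|^2\le e^*z\le\mu$. Summing the differences of $\|z_i\|^2$ up to the end of the chain, we obtain
\[
\mu^2\le2\|z\|\,\|\nabla z\|\le2\|z\|\sqrt\mu/\delta .
\]
Thus $\mu^3\le4\|z\|^2/\delta^2$, and so $\mu^2=O(\tau)\|u\|^2$.

The vectors $x$ and $y$ are obtained from $z$ by matrices of bounded norm and bandwidth. So each site contributes $O(\tau)\|u\|^2$ to $\|u\|^2$. The cells in question contain $O(N_*\log\kappa)$ sites, and \eqref{tau} finishes the proof.
\end{proof}

Next we show that elementary operators have short range. Put $\Theta=2^w\ge\kappa^{\omega+1}$, and let $W_0$ multiply all unknowns in cell number $i$ by $\Theta^i$.

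\begin{lem}\label{local}
The restriction $\mathcal{T}_\rho$ of any elementary operator to the summand $s=\rho$ satisfies
\[
\|W_0\mathcal{T}_\rho W_0^{-1}\|\le\kappa^{-\omega}\Theta^2 .
\]
\end{lem}

\begin{proof}
For $1\le j\le J$, the \emph{$j$-core} is the set of the middle $w$ sites of the $j$th stretch of every cell. Let $W_j$ multiply the unknowns at site $i$ by $2^{\theta(i)}$, where $\theta(i)$ is the number of sites of the $j$-core that do not exceed $i$. Then $W_0\preceq W_j\preceq\Theta W_0$. It is therefore enough to find, for each $\mathcal{T}$, an index $j$ with
\begin{equation}\label{goal}\|W_j\mathcal{T}_\rho W_j^{-1}\|=O(1).
\end{equation}
By splitting a matrix $X$ of bandwidth $i$ into its block diagonals, we see that
\begin{equation}\label{band}
\|W_jXW_j^{-1}\|\le(2i+1)2^i\|X\|\le6^i\|X\|.
\end{equation}

\noindent\emph{Reduction of the degree.} Let $p$ be a block polynomial of degree at most $d$, and let $\|p\|$ be its norm on the whole system. Its value on the blocks $(s^2A_0,sB_0,sC_0)$ is
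\[
p(s)=\sum_{i=0}^{2d}s^ip^{(i)},
\]
where $p^{(i)}$ is a block polynomial in $A_0,B_0,C_0$ of degree and bandwidth at most $i$. The parity of the number of letters other than $A$ in a word is fixed by its domain and target. So $p(s)$ is even or odd, and $\|p(s)\|\le\|p\|$ at all zeros of $T_{2d+2}$.

By discrete orthogonality, the Chebyshev coefficients of $p(s)$ have norm at most $2\|p\|$. For complex $s$ we have $|T_i(s)|\le\exp(i|s|)$, and hence $\|p(s)\|\le17d\|p\|$ on the circle $|s|=1/(2d)$. Cauchy's estimate gives
\[
\|p^{(i)}\|\le17d\,(2d)^i\|p\|.
\]
Write $p(\rho)=\hat p+\check p$, where $\hat p$ collects the terms with $i\le k$. By \eqref{band}, the bound $d\le\sqrt\kappa$ and the choice of $k$, we have for every $j$
\begin{equation}\label{rest}
\max\{\|\check p\|,\|W_j\check pW_j^{-1}\|\}\le17d\,\|p\|\sum_{i>k}(12\kappa^{-\eta/2})^i\le\kappa^{-\omega-1}\|p\|.
\end{equation}
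In particular $\|\hat p\|\le2\|p\|$. If $\mathcal{T}=p$, then \eqref{goal} follows from \eqref{band} and \eqref{rest}. From now on let $\mathcal{T}=p^{-1}$, where $p$ is square and $\cond(p)\le\kappa^\omega$.

\smallskip\noindent\emph{The structure of $\hat p$.} Expand $\hat p$ into words of length at most $k$ in $R^*R$, $B_0$, $B_0^*$, $C_0$ and $C_0^*$. Consider a word that contains $R^*R$, $C_0$ or $C_0^*$, and substitute $B_0=G+\delta E$. In every resulting term that contains $E$ or $E^*$, some such factor is separated from one of those three letters only by a power $G^i$ with $0\le i\le k$. By Lemma \ref{key}(b) the term vanishes. The word thus has the same value as for $\delta=0$.

On the space of $z$, this shows that $\hat p$ does not couple different sites. On the spaces of $x$ and $y$, the remaining words form a polynomial in $B_0^*B_0$ or $B_0B_0^*$. Let $\pi(t)$ be the scalar polynomial obtained from it by replacing $B_0$ and $B_0^*$ by $t$. Then
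\begin{equation}\label{split}
\hat p=\Phi+\Delta,\qquad \|\Delta\|\le c_2\delta\|\pi\|,
\end{equation}
where $\Phi$ is the value for $\delta=0$, the matrix $\Delta$ has bandwidth at most $k$, and $c_2$ depends only on $k$. The matrix $\Phi$ is block diagonal. Its block at site $i$ is $q_1(G_{[i]},U_{[i]}U_{[i]}^*)$ for odd $i$ and $q_2(G_{[i]},U_{[i]}U_{[i]}^*)$ for even $i$. Here $q_1,q_2$ have degree at most $k$, and $q_1(t,0)=q_2(t,0)=\pi(t)$. We fix $\delta$ so small that
\[
16\cdot6^kc_1c_2\delta\le1 .
\]

We claim that for some $j$ the matrix $\Omega=W_j\hat pW_j^{-1}-\hat p$ satisfies
\begin{equation}\label{claim}
\|\Omega v\|\le\tfrac14\|\hat pv\|+O(\kappa^{-\omega-1})\|p\|\,\|v\|\qquad\text{for all }v.
\end{equation}
On the space of $z$, or if $\pi\equiv0$, we have $\Omega=0$. Otherwise let $j$ be given by Lemma \ref{key}(c). Let $\chi_i$ be the projector onto the sites within distance $ik$ of the $j$-core. For $1\le i\le w/k$ all these sites carry the $j$th triple. From
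\[
\Phi\chi_iv=\chi_i\hat pv-\chi_i\Delta\chi_{i+1}v
\]
and \eqref{split}, we obtain
\[
\|\chi_iv\|\le\frac{c_1}{\|\pi\|}\|\hat pv\|+\frac12\|\chi_{i+1}v\|.
\]
Iterating $w/k$ times gives
\begin{equation}\label{interior}
\|\chi_1v\|\le\frac{2c_1}{\|\pi\|}\|\hat pv\|+\kappa^{-\omega-1}\|v\|.
\end{equation}
The weight $W_j$ changes only on the $j$-core, so $\Omega=\Omega\chi_1$. It commutes with $\Phi$, so \eqref{band} gives
\[
\|\Omega\|\le2\cdot6^k\min\{\|\Delta\|,\|\hat p\|\}.
\]
Use the bound with $\|\Delta\|$ for the first term of \eqref{interior} and the bound with $\|\hat p\|$ for the second. This proves \eqref{claim}.

\smallskip\noindent\emph{Conclusion.} The bound on $\cond(p)$ implies $\|p\|\,\|v\|\le\kappa^\omega\|p(\rho)v\|$. From \eqref{rest} and \eqref{claim} we therefore get
\[
\|(W_jp(\rho)W_j^{-1}-p(\rho))v\|\le\big(\tfrac14+O(\kappa^{-1})\big)\|p(\rho)v\|\le\tfrac12\|p(\rho)v\|.
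\]
Hence $\|W_jp(\rho)^{-1}W_j^{-1}\|\le2\|p(\rho)^{-1}\|\le2$, which is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We have $\|W_0b\|=\rho^2\le1$. By Lemma \ref{local} and induction, every $v\in\mathcal{R}_N$ satisfies $\|W_0v\|\le\Theta^{2N}$. If $N\le N_*$, the part of $v$ in the cells numbered above $2N_*$ thus has norm at most $1$. By Lemma \ref{spread},
\[
\|u-v\|\ge\tfrac34\|u\|-1>\tfrac12\|u\|.\qedhere
\]
\end{proof}

\section{Consequences and examples}\label{sec4}
We first check that the bound on the scalars in Definition \ref{def} is automatic for GMRES.

\begin{cor}\label{gmres}
Fix $0<\eta<1/2$ and $\omega\ge1$, and assume \eqref{hyp} with $\kappa_0$ large enough. There are a system in $\mathcal{C}(\kappa_A,\kappa_B,\kappa_C)$ and a vector $b$ with the following property. Let $\mathcal{P}$ be any preconditioner with $\|\mathcal{P}\|\le\kappa^\omega$ whose inverse is a linear combination of products of at most $a$ elementary operators, the moduli of the coefficients summing to at most $\kappa^\omega$. Then full right-preconditioned GMRES, in exact arithmetic and started from zero, needs more than $N_*/(a+1)$ iterations to reach relative error $1/2$.
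\end{cor}

\begin{proof}
Take the system of Theorem \ref{lower} for a sufficiently large multiple $\omega'$ of $\omega$. The matrix $\mathcal{K}=\mathcal{B}\mathcal{P}^{-1}$ and its inverse have norm $\kappa^{O(\omega)}$. Let $j$ be the first iteration with relative error at most $1/2$. We may assume $j\le\kappa$.

For $i<j$ the residuals satisfy $\|r_i\|\ge\|b\|/(2\cond(\mathcal{B}))$. The ratio $\|r_i\|/\|r_{i-1}\|$ equals the Arnoldi coefficient $h_{i+1,i}$ divided by the modulus of the last diagonal entry of the triangular factor of the Hessenberg matrix. That modulus is at least $1/\|\mathcal{K}^{-1}\|$. Hence $h_{i+1,i}\ge\kappa^{-O(\omega)}$ for $i<j$.

Scale the Arnoldi vectors to norm $\|b\|$. The scalars in their recurrence, and the coordinates of the $j$th iterate, are then $\kappa^{O(\omega)}$. So this iterate is reachable in $(a+1)j$ steps with exponent $\omega'$, and Theorem \ref{lower} applies.
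\end{proof}

\begin{ex}
Let $\kappa_A=\kappa_B=\kappa_C=\kappa$ and $d=2$. Corollary \ref{gmres} applies to the preconditioner \eqref{M} for all $\alpha,\beta$ between two fixed powers of $\kappa$. The change of sign in the second block row used in \cite{AKS} does not affect the proof. The corollary also applies to block triangular, factorized and alternating variants with parameters in this range, assembled from a bounded number of products and of solves with matrices such as $\alpha I+A+\gamma B^TB$ and $\alpha I+\beta BB^T+\gamma C^TC$, provided $\|\mathcal{P}\|$ is bounded by a fixed power of $\kappa$. Each of them needs $\kappa^{1/2-o(1)}$ iterations in the worst case, however its parameters are tuned.
\end{ex}

In practice the inner systems are solved inexactly. In that setting the scalars need not be restricted, and more operators can be admitted.

\begin{cor}\label{inexact}
Fix $0<\eta<1/2$ and $\omega\ge1$, and assume \eqref{hyp} with $\kappa_0$ large enough. Consider methods that, in each step, apply any number of operators $\mathcal{T}$ to arbitrary linear combinations $v$ of $b$ and the results of earlier steps. Each result may carry an error of norm at most $\kappa^{-\omega}\|v\|$. The operator $\mathcal{T}$ may be
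\begin{itemize}
\item[(a)] an elementary operator;
\item[(b)] $\varphi(p)$, where $p$ is a symmetric square block polynomial of degree at most $d$ with $\|p\|\le1$, and $\varphi:\mathbb{R}\to[-1,1]$ has Lipschitz constant at most $\kappa^\omega$;
\item[(c)] $(p_0+p_1p_2^{-1}p_3)^{-1}$ with $\|\mathcal{T}\|\le1$, acting on one of the three spaces, where the $p_i$ are composable block polynomials of degree at most $4$ and norm at most $\kappa^\omega$, and $p_2$ is square and symmetric with $I\preceq p_2\preceq d^2I$.
\end{itemize}
There are a system in $\mathcal{C}(\kappa_A,\kappa_B,\kappa_C)$ and a vector $b$ such that, for every such method and a suitable choice of the errors, all linear combinations available after at most $N_*$ steps have relative error greater than $1/2$.
\end{cor}

\begin{proof}
In case (b), take $\sigma=\kappa^{-4\omega}$. Up to an error $O(\sqrt{\kappa^\omega\sigma})$, the matrix $\varphi(p)$ equals its Poisson integral
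\[
\frac{\sigma}{\pi}\int_{\mathbb{R}}\varphi(t)\big((p-tI)^2+\sigma^2I\big)^{-1}\,dt .
\]
The matrices inverted here have degree at most $2d$ and condition number $O(\sigma^{-2})$. The same integral taken over the norms is $O(1/\sigma)$, and we may approximate it by finite sums. In case (c), replace $p_2^{-1}$ by a Chebyshev approximation of degree $O(d\log\kappa)$.

Thus there are $d'=O(d\log\kappa)$ and $\omega'>\omega$, with $\omega'$ depending only on $\omega$, such that every $\mathcal{T}$ is within $\kappa^{-\omega}/2$ of a combination of elementary operators for $(d',\omega')$ with $\sum|c_i|\le\kappa^{\omega'}$.

Take the hard system for $d'$, $\omega'$ and $\eta/2$. For large $\kappa$ these parameters satisfy \eqref{hyp}, and the corresponding value of $N_*$ is at least the original one. By Lemma \ref{local}, the block of $\mathcal{T}_\rho$ from the cells numbered at most $i$ to those numbered at least $i+3$ has norm at most $\kappa^{-\omega}/2+\Theta^{-1}\le\kappa^{-\omega}$. Deleting this part of each result is therefore an admissible error. After $N$ steps all vectors vanish beyond cell $2N$, and Lemma \ref{spread} applies.
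\end{proof}

\begin{ex}
After normalization, case (b) includes fractional powers of SPD block polynomials whose condition number is bounded by a fixed power of $\kappa$. Case (c) includes, for $\alpha$ between fixed powers of $\kappa$, the inner matrix
\[
\alpha I+A+B^T(\alpha I+\alpha^{-1}C^TC)^{-1}B
\]
of the shift-splitting preconditioner \cite{Cao}. If the nested matrix has condition number $\chi\le\kappa^{-2\eta}\kappa_*/4$, we may take $d=\lceil\sqrt\chi\,\rceil$. Then at least $\frac12\kappa^{-\eta}\sqrt{\kappa_A/\chi}$ inexact steps are needed in the worst case. Conversely, Cases A, B and C in the proof of Theorem \ref{upper} show that one nested inverse of condition number $\kappa_*$ is enough to solve the problem with a single outer solve.
\end{ex}

\begin{ex}
The approximation $B\diag(A)^{-1}B^T$ of $S$, used in the experiments of \cite{AKS}, does not escape these bounds. Append summands whose blocks are $1$ or empty to the real hard system, so that $n,m,l$ become powers of two. Replace every block $X$ by $X\otimes I_n$, and put $b$ in one copy. The proofs above are unaffected.

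For $n'\in\{n,m,l\}$, identify the corresponding space with $\mathbb{R}^{n'\times n}$. Use the orthonormal basis of matrices $\Psi=(n')^{-1/2}\diag(\psi)[I_{n'},0]Z^i$, where $\psi$ is a row of a Hadamard matrix of order $n'$, $Z$ is the cyclic shift and $0\le i<n$. Since $\Psi\Psi^T=I/n'$, every square matrix $X\otimes I_n$ has a constant diagonal in this basis. So $B\diag(A)^{-1}B^T$ is a multiple of $BB^T$, and the diagonal of any other square block expression is likewise a multiple of the identity.
\end{ex}

\section{Conclusion}\label{sec5}
We have determined, up to a factor $\kappa^\eta$, the worst-case number of steps of Schur complement free methods for $3\times3$ block saddle point problems, for all degrees $d\ge2$ outside a window around $\sqrt{\kappa_*}$. Below the window, inner solves can remove the ill-conditioning of $B$ and $C$, but that of $A$ still costs about $\sqrt{\kappa_A}/d$ steps. Above it, one solve suffices. For the $2\times2$ problem, by contrast, one solve of degree two is always enough.

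The lower bound is a worst-case statement, and a particular discretization may behave much better. The constant $\kappa_0$ comes from a compactness argument and is not explicit. The bound $\kappa^\omega$ on the inner condition numbers is used in an essential way when $d$ grows with $\kappa$. We do not know whether \eqref{law} remains true without it.

\end{document}
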